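# SAMPLE SIZE CAPS GRADIENT COMPLEXITY IN PRIVATE-PROXY EMPIRICAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the private-proxy model, an optimizer sees an average of $n$ convex $L$-Lipschitz losses on $\mathbb R^d$ only through $\rho$-zCDP replies to batches of at most $\bar m$ first-order queries. Under $(\theta,\lambda)$ growth, accuracy $\alpha$ is known to cost $O(K\Psi_d)$ component evaluations. Here $K=L^2\lambda^{-2/\theta}\alpha^{-2(\theta-1)/\theta}$ when growth is active, and $\Psi_b=\max\{1,\sqrt{b/\rho},b/(\bar m\rho)\}$. This bound does not involve $n$. We ask how $n$ affects the cost of finding an $\alpha$-minimizer, and of testing whether a given point is one. We solve both problems with
$$\widetilde O\big((n+d)\Psi_d+\min\{nd,\sqrt{dK}\}\,\Psi_1\big)$$
evaluations. The method transmits only $\widetilde O(n+d)$ component subgradients, whereas cutting planes transmit $\widetilde O(nd)$. We also prove lower bounds that allow unlimited reuse of examples. For $\bar m=1$, $\rho\le1$ and $\log n\lesssim d\le n$, both problems have complexity $\widetilde\Theta(\min\{K,n\}\,d/\rho)$. Thus, once $K$ exceeds $n$, nonsmooth minimization costs about as much as transmitting one full gradient. Without privacy or growth, the method minimizes a nonsmooth finite sum within radius $R$ using $\widetilde O(n+\sqrt d\,LR/\alpha)$ first-order evaluations, or $\widetilde O(nd+d^2)$ broadcast bits, or $\widetilde O(nd+d^2)$ function values.

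## 1 INTRODUCTION

Many algorithms for learning with differential privacy (Dwork et al., 2006) solve an *empirical risk minimization* (ERM) problem
$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad\mathcal W\subseteq\mathbb R^d,$$
by repeatedly privatizing a batch of gradients. Menart & Nikolov (2026) abstract this pattern as the *private-proxy oracle*. The optimizer submits at most $\bar m$ component queries and receives one message that is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) in the responses. The *gradient complexity* is the total number of queries.

Anonymous (2026) studies this model for nonsmooth convex objectives with $(\theta,\lambda)$ growth. If all feasible points lie within distance $R$ of the minimizer set, the relevant scales are
$$K:=\min\Big\{\frac{L^2R^2}{\alpha^2},\;L^2\lambda^{-2/\theta}\alpha^{-\frac{2(\theta-1)}\theta}\Big\},\qquad\Psi_b:=\max\Big\{1,\sqrt{\frac b\rho},\frac b{\bar m\rho}\Big\}.$$
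That paper attains accuracy $\alpha$ with $O(K)$ updates of cost $O(\Psi_d)$ each. It also proves that $\Omega(K)$ evaluations are necessary when $d\gtrsim K$.

The sample size plays no part in these results. The hard instances consist of $n$ identical components, and the algorithms would run unchanged on an infinite population. For a fixed dataset, however, $K$ exceeds both $n$ and $d$ once $\alpha$ is small. This leads to our question: *how does the number of examples affect the cost of finding, or merely recognizing, an accurate point through a private proxy?*

Standard methods suggest that $n$ matters very late. Variance reduction needs smoothness or proximal access. Cutting planes need $\widetilde O(d)$ subgradients of $F$, each assembled from $n$ components, so they overtake the subgradient method only at $K\approx nd$. We show that the change occurs by $K\approx n+d$ when $\bar m=1$ and $\rho\le1$. Our method relies on the function values, which the algorithms of Anonymous (2026) discard. A value passes through the proxy at cost $\widetilde O(\Psi_1)$ and a subgradient at cost $\widetilde O(\Psi_d)$. We use the values to decide which subgradients to request.

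**Contributions.** Our bounds apply both to minimization and to testing whether a given point is $\alpha$-accurate.

**1. Lower bound with reusable examples.** When $d$ is at least logarithmic in $\min\{n,K\}$, both problems require
$$\Omega(\min\{n,K\}\Psi_d)\ \text{ for }\bar m=1,\qquad\Omega(\min\{n,\sqrt K\}\Psi_d)\ \text{ for every }\bar m.$$

**2. Upper bound by selective cuts.** For all $n,d,\rho$ and $\bar m$, both problems are solved with
$$\widetilde O\big((n+d)\Psi_d+\min\{nd,\sqrt{dK}\}\,\Psi_1\big)$$
evaluations. Up to logarithms, the number of transmitted vectors depends on neither accuracy nor growth. Growth reduces the number of transmitted scalars. Corollary 5.5 gives regimes in which the two bounds match, and Corollary 5.6 gives consequences for non-private optimization.

## 2 RELATED WORK AND POSITIONING

**Gradient complexity with private oracles.** Besides $O(K\Psi_d)$, Anonymous (2026) gives an accelerated bound, which still contains the terms $K$ and $Kd/(\bar m\rho)$. Menart & Nikolov (2026) obtain a term $\min\{\alpha^{-2},n\}$ for smooth losses under dataset-level privacy. Acharya et al. (2021) prove a lower bound of order $d/(\alpha^2\epsilon^2)$ for $\epsilon$-locally private oracles that draw a fresh stochastic gradient on every call. In our model an example can be queried repeatedly, and our upper bound shows that this changes the complexity.

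**Nonsmooth finite sums.** Keeping a separate lower model for each component goes back at least to the multicut method of Birge & Louveaux (1988). It also underlies incremental methods for smooth sums (Mairal, 2015). With proximal oracles, $\widetilde O(n+\sqrt n\,LR/\alpha)$ calls suffice (Woodworth & Srebro, 2016). The closest algorithm to ours is that of Dong et al. (2022), which combines componentwise approximations with centroids of exponential measures. It uses $\widetilde O(\sum_id_i)$ subgradients when $f_i$ depends on $d_i$ coordinates, which is $\widetilde O(nd)$ here. Our analysis also draws on the center-of-gravity argument (Grünbaum, 1960) and on annealing (Kalai & Vempala, 2006).

**Communication and information.** Quantized cutting planes give $\widetilde O(nd^2)$ bits for sums whose components depend on all coordinates (Tsitsiklis & Luo, 1987; Ghadiri et al., 2024). In linear programming, one can save work by locating violated constraints before processing or transmitting them (Clarkson, 1995; Vempala et al., 2020). A single violated constraint yields a valid cutting plane, whereas a single summand's subgradient does not. Lemma 5.2 addresses this difference.

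Our lower bound uses the Huberized regularizer and stopped transcripts of Anonymous (2026), and the conditional-information accounting of Menart & Nikolov (2026). For $\bar m=1$ it is a distributed mean-estimation bound in the spirit of Braverman et al. (2016). We prove it with the entropy power inequality, as Oohama (1998) does for the Gaussian CEO problem.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

Norms are Euclidean, $\mathbb B(y,r)$ is a closed ball, and information is measured in nats. We read $b/(\bar m\rho)$ as zero when $\bar m=\infty$. The first two definitions are those of Anonymous (2026).

**Definition 3.1** (Problem class)**.** Fix $n,d\ge1$, $L,R,\lambda>0$ and $\theta\ge2$. An instance of $\mathfrak F_{\theta,\lambda}(L,R)$ has a public closed convex set $\mathcal W$ and a public point $w_0\in\mathcal W$. Its components $f_i:\mathbb R^d\to\mathbb R$ are convex and $L$-Lipschitz, with fixed measurable selections $g_i(w)\in\partial f_i(w)$. The average $F$ attains its minimum $F^\star$ over $\mathcal W$ on a set $W^\star$, and every $w\in\mathcal W$ satisfies
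$$\operatorname{dist}(w,W^\star)\le R,\qquad F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta.$$

**Definition 3.2** (Private proxy)**.** In each exchange, the optimizer uses its random seed and the earlier replies to choose between one and $\bar m$ queries $(w,i)\in\mathbb R^d\times[n]$. Repetitions are allowed and charged. The proxy sees the responses $(f_i(w),g_i(w))$ and the public history, and releases one reply. This reply must be $\rho$-zCDP when one current response is replaced by any $(a,g)$ with $\|g\|\le L$. That is, for every order $p>1$, the Rényi divergence between the two reply laws is at most $p\rho$. The proxy has no private memory. All spaces are standard Borel and all rules are measurable.

**Definition 3.3** (Minimization and testing)**.** The cost of an optimizer–proxy pair is its worst-case expected number of queries on $\mathfrak F_{\theta,\lambda}(L,R)$.

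- $\mathfrak T$ is the infimum cost of returning $\widehat w\in\mathcal W$ with $\mathbb E[F(\widehat w)-F^\star]\le\alpha$.
- $\mathfrak V$ is the infimum cost of accepting when $F(w_0)-F^\star\le\alpha$ and rejecting when $F(w_0)-F^\star\ge2\alpha$, each with probability at least $9/10$.

**Remark 3.4** (Scope of privacy)**.** The model constrains each reply separately. Over a whole run, our method learns individual subgradients accurately. We make no claim of dataset-level privacy.

We use the notation
$$D_t:=\min\{R,(t/\lambda)^{1/\theta}\},\qquad\Delta_{\max}:=\min\{LR,(L^\theta/\lambda)^{1/(\theta-1)}\},\qquad\ell:=\log(2+\sqrt K).$$
Then $K=L^2D_\alpha^2/\alpha^2$, and $D_t/t$ is nonincreasing in $t$. A feasible point with excess at most $t$ is within $D_t$ of $W^\star$. Comparing growth with Lipschitzness shows that every feasible point is within $\Delta_{\max}/L$ of $W^\star$, and so has excess at most $\Delta_{\max}$. We assume $0<\alpha\le\Delta_{\max}$ throughout, which gives $\Delta_{\max}/\alpha\le K$.

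## 4 LOWER BOUNDS FOR FINITE SUMS UNDER GROWTH

Set $k_\star:=\min\{n,K\}$ if $\bar m=1$, and $k_\star:=\min\{n,\sqrt K\}$ otherwise.

**Theorem 4.1** (Lower bound)**.** *There are universal constants $c,C>0$ such that, if $K\ge C$ and $d\ge C\log(2k_\star)$, then for every $\rho>0$,*
$$\min\{\mathfrak T,\mathfrak V\}\ge c\,k_\star\Psi_d.$$

For $\bar m=1$ and $K\le n$, the restarted method of Anonymous (2026) is therefore optimal up to a constant. This holds at every privacy level and far below the dimension threshold $d\gtrsim K$ of that paper. A tester pays the same price although it outputs one bit.

**Proof overview.** We split a Gaussian vector $U$ additively among $k\asymp k_\star$ groups of linear components, and add a public regularizer to obtain growth.

*Information demand.* An accurate output must correlate with $U$. A tester must query points that correlate with $U$, since otherwise it cannot distinguish $F$ from $\max\{F,-\alpha\}$. In both cases the transcript carries $\Omega(d)$ nats about $U$.

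*Information supply.* When $\bar m=1$, independent shares remain independent given the transcript. The entropy power inequality then shows that the information about their sum is at most $1/k$ of the total. For larger batches we choose shares such that any $k-1$ of them reveal little about $U$. Every group must then supply $\Omega(d)$ nats. Appendix B gives the proof.

## 5 UPPER BOUNDS FOR FINITE SUMS UNDER GROWTH

We first describe a stage that minimizes $F$ over $\mathcal U:=\mathcal W\cap\mathbb B(y,r)$, for a given $y\in\mathcal W$. The stage does not use growth. Put
$$h_i:=f_i-f_i(y),\qquad H:=\frac1n\sum_ih_i,\qquad H^\star:=\min_{\mathcal U}H.$$
Thus $|h_i|\le Lr$ on $\mathcal U$.

**Values and slopes through the proxy.** At tolerance $\varepsilon$, the stage makes two kinds of request about a component $i$ at a point $x\in\mathcal U$. A *value request* returns $a_i$ with $|a_i-h_i(x)|\le\varepsilon$. A *slope request* returns $p_i$ with $\|p_i\|\le L$ and
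$$h_i(w)\ge h_i(x)+\langle p_i,w-x\rangle-\varepsilon\qquad\text{for all }w\in\mathcal U.\tag{1}$$

**Lemma 5.1** (Private requests)**.** *Let $\varepsilon\le Lr$, $\delta\in(0,1)$ and $u:=\log(3Lr/(\varepsilon\delta))$. With failure probability at most $\delta$, a private proxy can serve a value request using $O(u\Psi_1)$ evaluations, and a slope request using $O(u\Psi_d)$ evaluations.*

**Componentwise models.** The stWe maintain convex $L$-Lipschitz models $\varphi_i$ with $-Lr\le\varphi_i\le h_i$ on $\mathcal U$, and write $\varphi$ for their average. Let $\nu$ be the probability measure on $\mathcal U$ with density proportional to $\exp(-d\|w-y\|^2/(2r^2))$ in its affine hull. Define a probability measure and a potential by
$$\pi\propto e^{-d\varphi/\varepsilon}\,\nu,\qquad\Phi:=\log\mathbb E_\nu\,e^{-d(\varphi-H^\star)/\varepsilon}.\tag{2}$$
Requests are made at the current barycenter $x:=\mathbb E_\pi[w]$. After a value request, the *score* of component $i$ is
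$$s_i:=a_i-2\varepsilon-\mathbb E_\pi\varphi_i.$$
To *cut* component $i$, we request its slope and update
$$\varphi_i\leftarrow\max\{\varphi_i,c_i\},\qquad c_i(w):=a_i-2\varepsilon+\langle p_i,w-x\rangle.$$
By (1), we have $c_i\le h_i$. Because $x$ is the barycenter, $\mathbb E_\pi(c_i-\varphi_i)=s_i$ whatever the slope turns out to be.

**Why few slopes suffice.** The function $c_i-\varphi_i$ is concave, so it reaches its mean on a constant fraction of the log-concave measure $\pi$. The value alone therefore guarantees how much progress a cut will make.

**Lemma 5.2** (Progress of a cut)**.** *Let $\beta:=d/(n\varepsilon)$. Cutting a set of components at one barycenter, with total score $s>0$, decreases $\Phi$ by at least $\frac15\min\{1,\beta s\}$. For a single component, the decrease is also at least*
$$\frac s5\min\Big\{\beta,\frac{\sqrt d}{2Lr}\Big\}.$$

The total decrease available over a stage is $\widetilde O(d)$. A score of $\varepsilon$ yields a decrease of order $\min\{1,d/n\}$, which accounts for the $\widetilde O(n+d)$ slopes. The second estimate shows that rare components with large scores repay the effort of finding them.

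**Algorithm 1** Selective Cutting Stage

1. **Input:** a center $y$, a radius $r$, an accuracy $\eta\le Lr$, a round type, and a confidence parameter $\Lambda\ge1$.
2. Set $J:=\lceil\log_2(9Lr/\eta)\rceil$, $\varepsilon:=Lr$, and $\varphi_i\equiv-Lr$ for all $i$.
3. Run rounds of the chosen type until one succeeds.
   - **Sweep round.** Request all $n$ values at the barycenter $x$. If the average score is at most $\varepsilon$, succeed with the point $x$. Otherwise cut the $\lceil n/d\rceil$ components with the highest scores.
   - **Sampling round.** Take $b:=\lceil4\Lambda Lr/\varepsilon\rceil$ steps. In each step, draw $i$ uniformly, request its value at the current barycenter, and cut it if $s_i\ge\varepsilon$. If the scores of the cuts total at most $b\varepsilon$, succeed with the average of the $b$ barycenters.
4. If $\varepsilon>2^{-J}Lr$, halve $\varepsilon$, keep the models, and go to step 3. Otherwise **return** the last successful point $\widehat x$ and $\underline H:=\min_{\mathcal U}\varphi$.

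**Proposition 5.3** (One stage)**.** *Let $\kappa:=Lr/\eta\ge1$. With sweep rounds, Algorithm 1 returns*
$$\underline H\le H^\star\le H(\widehat x)\le\underline H+\eta\tag{3}$$
*after $O((n+d)\log(2\kappa))$ slope requests and $O(nd\log(2\kappa))$ value requests. With sampling rounds and a suitable $\Lambda$, the same guarantee and slope count hold with probability at least $1-\delta$, using $O((n+\sqrt d\,\kappa)\log(2nd\kappa/\delta))$ value requests.*

**Using growth.** Restarting at radius $D_t$ whenever the excess falls to $t$ keeps $\kappa=O(\sqrt K)$ in every stage. This gives the main result.

**Theorem 5.4** (Upper bound)**.** *For all $n,d,\rho,\bar m$ and $\theta\ge2$, with a universal implied constant,*
$$\max\{\mathfrak T,\mathfrak V\}=O\Big(\min\Big\{K\Psi_d,\ \ell^3\big[(n+d)\Psi_d+\min\{nd,\sqrt{dK}\}\,\Psi_1\big]\Big\}\Big).\tag{4}$$

The bound $\mathfrak T=O(K\Psi_d)$ is due to Anonymous (2026). Our procedures query only feasible points.

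**Corollary 5.5** (Matching regimes)**.** *Suppose $K\ge C$ and $C\log(2n)\le d\le n$. Up to a factor $O(\ell^3)$, both $\mathfrak T$ and $\mathfrak V$ have order*
$$\min\{K,n\}\,\Psi_d$$
*in each of the following cases:*

1. *$\bar m=1$ and $\rho\le1$, at every accuracy;*
2. *$\bar m=1$ and $K\le n^2/d$, at every privacy level;*
3. *$\bar m^2\rho\le1$ and $K\ge n^2$.*

For example, with active quadratic growth, the first case gives $\widetilde\Theta\big(\frac d\rho\min\{\frac{L^2}{\lambda\alpha},n\}\big)$.

**Comparison with non-private finite-sum methods.** Proposition 5.3 also applies outside the proxy model.

**Corollary 5.6** (Without privacy or growth)**.** *Let the $f_i$ be convex and $L$-Lipschitz. Suppose $F$ has a minimizer over $\mathcal W$ within distance $R$ of $w_0$, and let $\kappa:=LR/\alpha\ge1$. An $\alpha$-minimizer can be found using any one of the following:*

1. *$O((n+\sqrt d\,\kappa)\log(2nd\kappa/\delta))$ component first-order evaluations, with probability at least $1-\delta$;*
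2. *$O((n+d)d\log^2(2\kappa))$ bits broadcast by $n$ parties holding one component each, deterministically;*
3. *$O((n+d)d\log(2\kappa))$ exact component values, with probability at least $1-\delta$.*

The first bound improves on $\min\{\kappa^2,nd\}$ when $n+d\ll\kappa^2\ll n^2d$. The other two improve the $\widetilde O(nd^2)$ bounds of Ghadiri et al. (2024) and of applying Lee et al. (2018) to $F$.

## 6 CONCLUSION

For $\bar m=1$, $\rho\le1$ and $\log n\lesssim d\le n$, growth determines the private-proxy complexity while $K\le n$. Beyond that point the sample size determines it, up to logarithms. Testing and minimization have the same complexity throughout this range.

Our bounds do not match in general when $n<d$, or for large batches. For example, when $d\le n\le\sqrt K$ and $\rho\le1$, they may differ by a factor $\widetilde O(\sqrt d)$. We do not know whether the scalar term in (4) is necessary. The model also leaves computation uncharged, and we have not analyzed the time needed to approximate the integrals in (2).

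# A Additional Details on the Private-Proxy Model

We use two facts from Bun & Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.
- If two inputs to a $\rho$-zCDP mechanism differ in $e$ positions, the KL divergence between the output laws is at most $\rho e^2$.

A *transcript* consists of the optimizer's seed and all replies. It determines the queries and the output.

**Lemma A1** (Transcript divergence)**.** *Suppose two instances have the same public data and give the same responses outside a set of queries. If every run makes at most $t$ queries in that set, the KL divergence between the transcript laws is at most $\rho t\min\{t,\bar m\}$. It is zero if $t<1$.*

*Proof.* Let $e_j$ count such queries in batch $j$. By group privacy and the chain rule, the divergence is at most $\rho\,\mathbb E\sum_je_j^2$. The integers $e_j$ satisfy $\sum_je_j\le t$ and $e_j\le\min\{t,\bar m\}$. For runs of unbounded length, apply this to finite prefixes and take the limit. □

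By convexity of KL divergence, a bound valid for all pairs in a family of instances also bounds the mutual information between a random member and the transcript.

# B Proofs for the Lower Bound

## B.1 Hard construction under growth

Choose
$$(k,\tau):=\begin{cases}\big(\min\{n,\lfloor K/1200^2\rfloor\},\ \sqrt k\,\big),&\bar m=1,\\[2pt]\big(\min\{n,\lfloor\sqrt K/24000\rfloor\},\ 1/20\big),&\bar m>1.\end{cases}$$
For $C$ large, both choices satisfy $1\le k\le k_\star$, $k\asymp k_\star$, $\tau^2\le k$ and $1\le k/\tau\le\sqrt K/1200$.

Draw $U,\xi_1,\dots,\xi_k$ independently from $\mathcal N(0,I_d/d)$, and define the shares
$$v_j:=\xi_j-\frac1k\sum_{l=1}^k\xi_l+\frac\tau kU.\tag{5}$$
They sum to $\tau U$, and each has covariance at most $I_d/d$. Let $\bar v_j$ be the projection of $v_j$ onto $\mathbb B(0,2)$. Gaussian norm concentration and $d\ge C\log(2k)$ show that the event
$$\mathcal G:=\Big\{\max_j\|v_j\|\le2,\ \ \tfrac12\le\|U\|^2\le4\Big\}$$
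has probability at least $0.99$.

Set $D:=D_\alpha/2$ and $\mu:=200\alpha/D^2$, so that $\mu D=400L/\sqrt K$. Let $\mathcal W:=\mathbb B(0,D)$ and $w_0:=0$, and define
$$Q(w):=\begin{cases}\mu\|w\|^2/2,&\|w\|\le D,\\\mu D\|w\|-\mu D^2/2,&\|w\|>D,\end{cases}\qquad\gamma:=\frac{\mu Dn}{2\tau\lfloor n/k\rfloor}\le\frac{\mu Dk}\tau.$$
Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ indices. For $i$ in group $j$, set $f_i:=Q-\gamma\langle\bar v_j,\cdot\rangle$. Set $f_i:=Q$ for the remaining indices. The oracle returns gradients.

Call a point $w$ *aligned* if $\langle U,w\rangle>\|w\|/5$. A fixed point is aligned with probability at most $e^{-d/50}$.

**Lemma B1** (Geometry of the family)**.** *Every instance above belongs to $\mathfrak F_{\theta,\lambda}(L,R)$. On $\mathcal G$, the following also hold.*

1. *$F(0)=0$ and $F^\star\le-12\alpha$.*
2. *Every point of $\mathcal E:=\{w\in\mathbb R^d:F(w)<-\alpha\}$ is aligned.*
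3. *The class contains a twin instance with objective $\max\{F,-\alpha\}$ and the same responses outside $\mathcal E$.*

*Proof.* The components are convex, with Lipschitz constant at most $\mu D+2\gamma\le3\mu Dk/\tau\le L$. The domain has diameter $D_\alpha\le R$, and $F$ is $\mu$-strongly convex on it. Growth follows because, for $0\le t\le D_\alpha$,
$$\lambda t^\theta\le\lambda D_\alpha^{\theta-2}t^2\le\alpha t^2/D_\alpha^2\le\mu t^2/2.\tag{6}$$

On $\mathcal G$, we have $F=Q-\mu\langle z,\cdot\rangle$ with $z:=DU/2\in\mathcal W$. Hence $F^\star=-25\alpha\|U\|^2$, which gives the first claim. The minimum of $F$ on the ray through a unit vector $e$ is $-25\alpha\langle U,e\rangle_+^2$, which gives the second.

For the twin, replace $Q$ in every component by $\max\{Q,\mu\langle z,\cdot\rangle-\alpha\}$. Select its subgradient to be $\mu z$ on $\mathcal E$ and $\nabla Q$ elsewhere. This preserves convexity and the Lipschitz bound. The new minimizer set is $\mathcal W\cap\mathbb B(z,r_0)$, where $\mu r_0^2/2=-\alpha-F^\star$. A feasible point at distance $t>r_0$ from $z$ is at distance $t-r_0$ from this set. Its excess is $\mu(t^2-r_0^2)/2\ge\mu(t-r_0)^2/2$, so (6) again gives growth. □

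## B.2 Information demand

Fix a pair that solves either problem with cost $T$. We may assume $T\le k\Psi_d$, since otherwise the theorem holds.

Under the prior, some group $j$ receives at most $T/k$ queries in expectation. Stop the interaction before any batch that would bring the total above $20T$, or the count for group $j$ above $20T/k$. A stopped run outputs $0$. By Markov's inequality, a forced stop has probability at most $1/10$. Let $\mathsf{Tr}$ be the resulting transcript.

**Lemma B2.** *$I(U;\mathsf{Tr})\ge d/400$.*

*Proof.* We exhibit an event of probability at least $1/2$ under the joint law of $(U,\mathsf{Tr})$, and at most $e^{-d/100}$ under the product of the marginals. Data processing for KL divergence then gives $I(U;\mathsf{Tr})\ge d/200-\log2\ge d/400$.

*Minimization.* Fix an instance in $\mathcal G$. By Lemma B1 and Markov's inequality, the original output lies in $\mathcal E$ with probability at least $0.9$. The output of the stopped procedure is therefore aligned with overall probability at least $0.99\cdot0.9-0.1>1/2$. Under the product law, this probability is at most $e^{-d/50}$.

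*Testing.* Put $t_0:=\Psi_1/50$. Fix an instance in $\mathcal G$ and its twin. The tester must reject the former and accept the latter.

Interrupt the original tester before any batch that would bring its number of queries in $\mathcal E$ above $t_0$. If $t_0<1$, the two interrupted transcript laws coincide. Otherwise $\Psi_1$ equals $\rho^{-1/2}$ or $(\bar m\rho)^{-1}$, and Lemma A1 bounds their divergence by $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The event of rejecting after at most $t_0$ queries in $\mathcal E$ has probability at most $0.1$ on the twin. It therefore has probability at most $0.2$ on the original instance. On that instance, the tester must make more than $t_0$ queries in $\mathcal E$ with probability at least $0.7$.

It follows that $\mathsf{Tr}$ contains more than $t_0$ aligned queries with probability at least $0.99\cdot0.7-0.1>1/2$. Under the product law, Markov's inequality and $\Psi_d\le d\Psi_1$ bound the probability by
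$$\frac{20T}{t_0}e^{-d/50}\le1000\,kd\,e^{-d/50}\le e^{-d/100}.$$
The last step uses $d\ge C\log(2k)$ with $C$ large. □

## B.3 Proof of Theorem 4.1

*Case $\bar m>1$.* By (5), the shares $v_{-j}$ outside group $j$ are functions of $\xi_{-j}$ and $\tau U-\xi_j$. Hence
$$I(U;v_{-j})\le I(U;\tau U-\xi_j)=\tfrac d2\log(1+\tau^2)\le d/800.$$
Lemma B2 and the chain rule give $I(U;\mathsf{Tr}\mid v_{-j})\ge d/800$.

Given $v_{-j}$, only the responses of group $j$ can vary. Apply Lemma A1 with $t=20T/k$. It forces $t\ge1$ and $\rho t\min\{t,\bar m\}\ge d/800$. Thus $t\ge\Psi_d/800$, and $T\ge k\Psi_d/16000$.

*Case $\bar m=1$.* Here $\tau=\sqrt k$. A covariance calculation shows that the shares are independent $\mathcal N(0,I_d/d)$ vectors, with $U=k^{-1/2}\sum_lv_l$. Let $N:=\lfloor20T\rfloor$.

Given the preceding transcript, each reply depends on at most one share. By zCDP, its law has a density with respect to the reply law for the response $(0,0)$. The transcript likelihood therefore factors into functions of the individual shares. Consequently the shares are independent given $\mathsf{Tr}$. Prior independence and Lemma A1 also give
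$$\sum_lI(v_l;\mathsf{Tr})\le I(v_1,\dots,v_k;\mathsf{Tr})\le\rho N.$$

We use the following form of the entropy power inequality (Dembo et al., 1991). Independent random vectors with finite second moments and finite differential entropies $\mathsf h$ satisfy
$$\mathsf h\Big(k^{-1/2}\sum_lX_l\Big)\ge\frac1k\sum_l\mathsf h(X_l).$$
The posteriors meet these conditions almost surely, because their divergences from the Gaussian prior are finite. Apply the inequality conditionally on $\mathsf{Tr}$, and use $\mathsf h(U)=\mathsf h(v_l)$. This yields
$$I(U;\mathsf{Tr})\le\frac1k\sum_lI(v_l;\mathsf{Tr})\le\frac{\rho N}k.$$
By Lemma B2, $N\ge kd/(400\rho)$.

We also have $N\ge k/400$. To see this, suppose $N\le k/2$. Reveal each share when it is first queried, and at the end reveal further shares until exactly $N$ are known. The remaining shares retain their independent Gaussian laws. Therefore
$$I(U;\mathsf{Tr})\le\frac d2\log\frac k{k-N}\le\frac{dN}k,$$
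and Lemma B2 gives the claim.

Since $\Psi_d=\max\{1,d/\rho\}$ when $\bar m=1$, we conclude that $T\ge k\Psi_d/8000$. □

# C Proofs for the Upper Bound

## C.1 Private requests

*Proof of Lemma 5.1.* We first transmit one symbol, taken from an alphabet of size $M\ge2$ and determined by a single response. The optimizer submits $m$ copies of the query. The proxy maps each response to the standard basis vector of its symbol in $\mathbb R^M$. It releases the sum of these vectors plus $\mathcal N(0,I_M/\rho)$. The sensitivity is at most $\sqrt2$ on all admissible arrays, so the reply is $\rho$-zCDP.

The optimizer adds $q$ such replies and selects the largest coordinate. The difference between the correct coordinate and any other has law $\mathcal N(qm,2q/\rho)$. The error probability is therefore at most $Me^{-\rho qm^2/4}$. Choose
$$B:=4\log(2M/\delta),\qquad m:=\min\{\bar m,\lceil\sqrt{B/\rho}\rceil\},\qquad q:=\lceil B/(\rho m^2)\rceil.$$
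The error probability is at most $\delta/2$, and the cost is $qm\le m+B/(\rho m)\le3\Psi_B$.

*Values.* Component values can have arbitrarily large offsets, so we transmit residues. Take $M:=2\lceil Lr/\varepsilon\rceil+1$, and transmit both $\lfloor f_i(x)/\varepsilon\rfloor$ and $\lfloor f_i(y)/\varepsilon\rfloor$ modulo $M$. The difference of these integers has magnitude at most $\lceil Lr/\varepsilon\rceil$, so the residues determine it. Multiplying it by $\varepsilon$ gives $h_i(x)$ to within $\varepsilon$.

*Slopes.* Transmit the point nearest to $g_i(x)$ in an $\varepsilon/(2r)$-net of $\mathbb B(0,L)$. Such a net can be chosen inside the ball with $M\le(1+4Lr/\varepsilon)^d$. Since $\mathcal U$ has diameter at most $2r$, inequality (1) holds.

Thus $B=O(u)$ for values and $B=O(du)$ for slopes. The lemma follows from $\Psi_{tb}\le t\Psi_b$ for $t\ge1$. □

## C.2 Log-concave measures and the progress of a cut

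The case in which $\mathcal U$ is a single point is trivial, so assume it has positive dimension. The following lemma collects three classical facts. The first is the usual annealing estimate (Kalai & Vempala, 2006). The second is the bound for distributions with increasing failure rate (Barlow & Proschan, 1965), and extends Grünbaum's inequality to concave functions.

**Lemma C1.** *The measure $\pi$ in (2) has the following properties.*

1. *$\mathbb E_\pi\varphi\le\min_{\mathcal U}\varphi+2\varepsilon$.*
2. *If $Y$ is continuous and concave on $\mathcal U$, then $\pi(Y\ge\mathbb E_\pi Y)\ge1/e$.*
3. *If $Y$ is $2L$-Lipschitz and $\sigma:=2Lr/\sqrt d$, then $\log\mathbb E_\pi e^{-t(Y-\mathbb E_\pi Y)}\le t^2\sigma^2/2$ for all $t\ge0$.*

*Proof.* Write the density of $\pi$ as a multiple of $e^{-V}$, where $V$ is convex and $\min_{\mathcal U}V=0$. Shrink $\mathcal U$ toward a minimizer of $V$ by a factor $t\in(0,1)$. Convexity and a change of variables give
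$$\int_{\mathcal U}e^{-V}\ge t^d\int_{\mathcal U}e^{-tV}.$$
By Jensen's inequality, $(1-t)\mathbb E_\pi V\le d\log(1/t)$. Letting $t\uparrow1$ gives $\mathbb E_\pi V\le d$. Up to an additive constant, $V$ is $d\varphi/\varepsilon$ plus a function with values in $[0,d/2]$. This proves the first claim.

For the second claim, let $G(s):=\pi(Y\ge s)$. Concavity gives
$$(1-t)\{Y\ge s\}+t\{Y\ge s'\}\subseteq\{Y\ge(1-t)s+ts'\}.$$
A measure with log-concave density satisfies $\pi((1-t)A+tA')\ge\pi(A)^{1-t}\pi(A')^t$ for convex sets $A,A'$ (Prékopa, 1973). Hence $\log G$ is concave. Every real random variable satisfies $\pi(G(Y)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality now yields
$$\log G(\mathbb E_\pi Y)\ge\mathbb E_\pi\log G(Y)\ge\int_0^1\log u\,\mathrm du=-1.$$

For the third claim, $V$ is $d/r^2$-strongly convex. Under a density $e^{-V}$ on a convex set with $V$ being $a$-strongly convex, a centered $M$-Lipschitz function has log-moment generating function at most $t^2M^2/(2a)$. This is the logarithmic Sobolev inequality of Bobkov & Ledoux (2000) combined with Herbst's argument. Take $a=d/r^2$ and $M=2L$. □

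*Proof of Lemma 5.2.* Let $S$ be the set of components being cut, and put $Y:=\sum_{i\in S}(c_i-\varphi_i)$. This function is concave and has mean $s$ under $\pi$. The average model increases by $n^{-1}\sum_{i\in S}(c_i-\varphi_i)_+\ge Y_+/n$. Thus $\Phi$ decreases by at least $-\log\mathbb E_\pi e^{-\beta Y_+}$. By Lemma C1(2),
$$\mathbb E_\pi e^{-\beta Y_+}\le1-e^{-1}(1-e^{-\beta s})\le1-\tfrac15\min\{1,\beta s\}.$$
This proves the first estimate.

Now let $|S|=1$ and $t:=\min\{\beta,1/\sigma\}$. If $s\le\sigma$, then $\min\{1,\beta s\}\ge ts$, and the first estimate suffices. If $s>\sigma$, use $e^{-\beta Y_+}\le e^{-tY}$ and Lemma C1(3). The decrease is at least $ts-t^2\sigma^2/2\ge ts/2$. □

## C.3 One-stage guarantee

*Proof of Proposition 5.3.* Call a successful round *sound* if its point $x$ and the model at the end of the round satisfy
$$H(x)\le\min_{\mathcal U}\varphi+9\varepsilon.\tag{7}$$
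We first count requests up to and including the first unsound round, if there is one. We then bound the probability of such a round.

*Total decrease of the potential.* Initially $\Phi\le d$, since $H^\star\le0$. After a sound round, $\varphi-H^\star\ge-9\varepsilon$ on $\mathcal U$. Halving $\varepsilon$ then increases $\Phi$ by at most $9d$.

For a lower bound on $\Phi$, shrink $\mathcal U$ toward a minimizer of $H$ by the factor $t=\varepsilon/(2Lr)\ge2^{-J-1}$. On the resulting set, $\varphi\le H\le H^\star+\varepsilon$. Its $\nu$-measure is at least $t^de^{-d/2}$. Therefore
$$\Phi\ge-d\big((J+1)\log2+\tfrac32\big).$$
There are at most $J$ halvings, so the decreases caused by all cuts sum to at most
$$d+9dJ+d\big((J+1)\log2+\tfrac32\big)\le13dJ.\tag{8}$$

*Sweep rounds.* In an unsuccessful round, the selected scores total more than $\lceil n/d\rceil\varepsilon\ge1/\beta$. By Lemma 5.2, $\Phi$ decreases by at least $1/5$. By (8), there are at most $65dJ$ such rounds. This gives at most $65(n+d)J$ slope requests and $n(65dJ+J+1)$ value requests.

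In a successful round, $H(x)\le\mathbb E_\pi\varphi+4\varepsilon$. By Lemma C1(1), every successful sweep round is sound.

*Requests in sampling rounds.* Every cut has score at least $\varepsilon$, and so decreases $\Phi$ by at least $\frac15\min\{1,d/n\}$. Again there are at most $65(n+d)J$ slope requests.

Note that $Lr/\varepsilon\le2^J<18\kappa$. By the second estimate of Lemma 5.2, an unsuccessful round of $b$ steps decreases $\Phi$ by at least
$$\frac{b\varepsilon}5\min\Big\{\beta,\frac{\sqrt d}{2Lr}\Big\}\ge\frac b5\min\Big\{\frac dn,\frac{\sqrt d}{36\kappa}\Big\}.$$
Unsuccessful rounds therefore contain at most $N_0:=65J(n+36\sqrt d\,\kappa)$ steps in total. The number of rounds is at most $N_0+J+1$, whatever $\Lambda$ is. Set
$$\Lambda:=\log\big((N_0+J+1)/\delta\big).$$
Successful rounds contribute at most $\sum_{j=0}^J\lceil4\Lambda2^j\rceil=O(\kappa\Lambda)$ further steps. This gives the stated value count.

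*Soundness of sampling rounds.* Fix a round. At step $t$, let $x_t$, $\pi_t$ and $\varphi^{(t)}$ be the barycenter, measure and average model before the index is drawn. Let $\mathbb E_t$ denote expectation given the history at that moment. Put $X_t:=s_i\mathbf 1\{s_i\ge\varepsilon\}$ for the drawn index $i$.

We have $0\le X_t\le2Lr$ and
$$X_t\ge s_i-\varepsilon\ge h_i(x_t)-\mathbb E_{\pi_t}\varphi_i^{(t)}-4\varepsilon.$$
Averaging over $i$ and using Lemma C1(1) gives
$$\mathbb E_tX_t\ge H(x_t)-\min_{\mathcal U}\varphi^{(t)}-6\varepsilon.\tag{9}$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\Big(\frac1{2Lr}\sum_{t'\le t}\big(\tfrac12\mathbb E_{t'}X_{t'}-X_{t'}\big)\Big)$$
is a supermartingale. Hence, except with conditional probability $e^{-\Lambda}$,
$$\sum_{t=1}^b\mathbb E_tX_t\le2\sum_{t=1}^bX_t+4Lr\Lambda.$$
In a successful round, the right side is at most $3b\varepsilon$. Now average (9) over $t$. Convexity of $H$ and monotonicity of the models give (7).

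A union bound over the first $N_0+J+1$ rounds shows that, with probability at least $1-\delta$, no unsound round occurs.

Finally, (7) at $\varepsilon=2^{-J}Lr\le\eta/9$, together with $\varphi\le H$, gives (3). □

## C.4 Proof of the main upper bound

We use two results of Anonymous (2026). Lemma 5.1 of that paper gives, at any feasible point, a private estimator $\widehat g$ of a subgradient of $F$. It is unbiased, has second moment at most $2L^2$, and costs $O(\Psi_d)$ evaluations. Theorem 5.3 of that paper states that $\mathfrak T=O(K\Psi_d)$.

*Proof of Theorem 5.4.*

*Localizing the test.* Let $G:=F(w_0)-F^\star$, and suppose $G\ge2\alpha$. Move a fraction $2\alpha/G$ of the way from $w_0$ to its nearest minimizer. By convexity, $F$ decreases by at least $2\alpha$. The distance moved is at most $2\alpha D_G/G\le2D_\alpha$. For testing, it therefore suffices to take $y=w_0$ and $r=2D_\alpha$, and to distinguish
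$$H^\star\ge-\alpha\quad\text{from}\quad H^\star\le-2\alpha.\tag{10}$$

*The bound $\mathfrak V=O(K\Psi_d)$.* Run $O(K)$ steps of projected stochastic subgradient descent on $\mathcal U$ using $\widehat g$. The average iterate $x$ has $\mathbb E[H(x)-H^\star]\le\alpha/100$. For $t$ uniform on $[0,1]$, the quantity $\langle\widehat g(y+t(x-y)),x-y\rangle$ is unbiased for $H(x)$ and has second moment at most $2L^2r^2$. Average $O(K)$ independent copies. By Markov's and Chebyshev's inequalities, the result differs from $H^\star$ by less than $\alpha/2$ with probability at least $9/10$. This decides (10).

*Accounting for failures.* It remains to prove the second bound in (4). If $n+d>K$, the first bound is already smaller, so assume $n+d\le K$. Every stage below has $\kappa=O(K)$, and there are $O(\ell)$ stages. Abort, returning $w_0$ or rejecting, if a stage exceeds the request counts of Proposition 5.3. The cost is then bounded on every run.

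The total number of requests is polynomial in $K$. We can therefore make the overall failure probability at most $1/(10K)$, while keeping the logarithms in Lemma 5.1 and Proposition 5.3 of order $\ell$. Indeed, until its first decoding error, the private run coincides with a run having correct answers. Each value request costs $O(\ell\Psi_1)$, and each slope request costs $O(\ell\Psi_d)$. Failures add at most $\Delta_{\max}/(10K)\le\alpha/10$ to the expected excess.

*Minimization.* Let $\Delta_j:=2^{-j}\Delta_{\max}$ and $y_0:=w_0$. For each $j$ with $\Delta_j>\alpha/2$, run Algorithm 1 with
$$y=y_j,\qquad r=D_{\Delta_j},\qquad\eta=\Delta_{j+1},$$
and let $y_{j+1}$ be its output. If $y_j$ has excess at most $\Delta_j$, growth places a minimizer in $\mathcal U$. Then (3) shows that $y_{j+1}$ has excess at most $\Delta_{j+1}$. In the absence of failures, the last point has excess at most $\alpha/2$.

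There are $O(\ell)$ stages. Since $D_t/t$ is nonincreasing and $D_{\Delta_{\max}}\ge\Delta_{\max}/L$, each stage has $2\le\kappa\le4\sqrt K$. Use sweep rounds if $nd\le\sqrt{dK}$, and sampling rounds otherwise. The totals are
$$O\big((n+d)\ell^2\big)\text{ slopes},\qquad O\big((n+\min\{nd,\sqrt{dK}\})\ell^2\big)\text{ values}.$$
Multiplying by the request costs and using $\Psi_1\le\Psi_d$ gives (4) for $\mathfrak T$.

*Testing.* Run one stage with $y=w_0$, $r=2D_\alpha$ and $\eta=\alpha/2$, so that $\kappa=4\sqrt K$. Accept exactly when $\underline H>-2\alpha$. By (3), this decides (10) within the same cost bound. □

## C.5 Matching regimes and non-private consequences

*Proof of Corollary 5.5.* In all three cases $k_\star=\min\{K,n\}$, so Theorem 4.1 gives the lower bound. In cases 1 and 3, $\Psi_1=1/(\bar m\rho)$ and hence $nd\Psi_1\le n\Psi_d$. In case 2, $\sqrt{dK}\,\Psi_1\le n\Psi_d$. Since $d\le n$, the bracket in (4) is $O(n\Psi_d)$ in each case. □

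*Proof of Corollary 5.6.* Run one stage with $y=w_0$, $r=R$ and $\eta=\alpha$.

For the first claim, use sampling rounds with exact answers. Each slope comes from the evaluation that supplied the corresponding value. The offsets $f_i(y)$ cost $n$ further evaluations.

For the second claim, use sweep rounds and broadcast the symbols of Appendix C.1. A value takes $O(\log(2\kappa))$ bits and a slope takes $O(d\log(2\kappa))$ bits. Every party computes the barycenters and the selected indices from the broadcasts.

For the third claim, use sweep rounds and serve each slope request with $d+1$ values, by random finite differences as in Lee et al. (2018). Draw $x'$ uniformly from a cube of side $a$ centered at $x$, with $a$ small enough that $2L\|x'-x\|\le\varepsilon/2$. Almost surely $f_i$ is differentiable at $x'$, and $\nabla f_i(x')$ satisfies (1) with error $\varepsilon/2$.

The forward difference quotient with step $a'$ in coordinate $j$ lies between $\partial_jf_i(x')$ and $\partial_jf_i(x'+a'e_j)$. The laws of these two points are within total variation distance $a'/a$. The expected absolute error of the quotient is therefore at most $2La'/a$. For $a'$ small enough, Markov's inequality puts the vector of quotients within $\varepsilon/(4r)$ of $\nabla f_i(x')$, with any prescribed failure probability. Its projection onto $\mathbb B(0,L)$ then satisfies (1). A union bound over the slope requests completes the proof. □
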